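\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newcommand{\T}{\top}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Exact minimax loss ratios for model averaging in high-dimensional survival analysis under local misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article asks whether data-driven model weights can match the best weights when censoring depends on predictors that screening has discarded. We work in the accelerated failure time model, with an unknown unimodal Lipschitz error density and an unknown censoring mechanism. At least a fraction $\alpha$ of the variation in every covariate direction is assumed to be still under follow-up when failures begin. Suppose that the covariates have known covariance and bounded fourth moments, that polylogarithmically many are retained independently of the data, and that the others carry a vanishing signal variance of order at least $n^{-\phi}$, $0<\phi<1$. With $p$ of order $n^\gamma$ predictors, the minimax ratio of forecasting loss to oracle loss is $1$ for $\gamma\le1$, and for $\gamma>1$ it is exactly
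\[
\coth^2\Big(2\Big\lceil\frac{1-\phi}{\gamma-1}\Big\rceil\artanh\sqrt\alpha\Big).
\]
Thus asymptotically optimal averaging is impossible over this class once $p$ is polynomially larger than $n$, and the best ratio has infinitely many phase transitions. A Chebyshev iteration on a rank score attains the ratio. The lower bound covers all linear forecasts, and is proved by comparing the sample with random parity checks. For $p\le n^{1+o(1)}$, sub-Gaussian covariates, a bounded signal and an oracle loss bounded away from zero, we also obtain optimal weights when the covariance is unknown and well conditioned and the discarded signal does not vanish.
\end{abstract}

\section{Introduction}

Survival times must often be forecast from far more predictors than subjects. A common strategy is to retain a few predictors by screening, fit several working models to them, and average the forecasts. The usual standard for the weights is \emph{asymptotic optimality}: the loss divided by the loss of the best weights should tend to one. For complete responses this holds for the Mallows and jackknife criteria (Hansen 2007; Hansen and Racine 2012; Ando and Li 2014), and aggregation theory gives oracle inequalities with leading constant one (Tsybakov 2003; Peng 2026). The appeal of these results is that no working model has to be correct.

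Model averaging has since been adapted to censored and missing responses (He et al.\ 2020; Xie et al.\ 2021; Yan et al.\ 2021). Our starting point is Yan et al.\ (2021), who seek asymptotic optimality in ultrahigh dimensions under covariate-dependent censoring. They impute the censored responses from a fit to the screened predictors, and assume that the candidate models jointly contain every active predictor. Screening cannot guarantee this when many coefficients are tiny. If discarded predictors affect both survival and censoring, then censoring is informative given the retained ones. The responsible variables have been recorded, but there may be too many to adjust for. It is then unclear whether \emph{any} weights are asymptotically optimal, and what can be achieved if none are.

The closest results concern estimation without sparsity. For responses missing at random, Celentano and Wainwright (2023) and Chen et al.\ (2024) estimate means and coefficients when $p$ is proportional to $n$. They use a generalized linear model for the missingness and Gaussian or similarly structured designs. Higher-order corrections by $U$-statistics go back to Robins et al.\ (2008). Kong and Valiant (2018) estimate the noise variance of an uncensored linear model with $n\ll p$, by estimating a polynomial approximation to the inverse covariance without bias. For well-conditioned designs they obtain upper and lower sample size bounds of the form $p^{1-1/\log(1/\tau)}$ for accuracy $\tau$. Our upper bounds build on their idea. Optimal leading constants above one are known in other misspecified problems (Bousquet et al.\ 2019; Amortila et al.\ 2023). We know of no earlier result that determines such a constant for censored regression as a function of the dimension.

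In this article we determine it when the covariance is known and the discarded signal is small. For $0<\alpha<1$ and $\ell\ge1$, with $\mathsf T_\ell$ the Chebyshev polynomial, put
\begin{equation}\label{Rl}
\eta_\ell=1\Big/\mathsf T_\ell\Big(\frac{1+\alpha}{1-\alpha}\Big),\qquad
R_\ell=\frac1{1-\eta_\ell^2}=\coth^2(2\ell\artanh\sqrt\alpha).
\end{equation}
These constants decrease from $R_1=(1+\alpha)^2/(4\alpha)$ to $1$. Here $\alpha$ is the follow-up constant of Condition (C3) below. Let $\rho^2$ be the variance of the discarded signal and $q$ the number of retained predictors.

We make three contributions, all under the moment, smoothness and follow-up conditions of Sections 3 and 4. First, for known covariance and $\rho\to0$, we construct weights whose loss ratio is arbitrarily close to $R_\ell$ or smaller whenever $n\rho^2\gg q(1+p/n)^{\ell-1}$. They need no sparsity and no censoring model, and the candidates may depend on the data in any way. Second, when $p/n$ and $1/\rho$ grow at least polynomially, we prove that no linear forecast can guarantee a ratio below $R_\ell$ if $n\rho^2\ll(p/n)^\ell$. The two bounds give the formula in the abstract. Third, for $p\le n^{1+o(1)}$, well-conditioned sub-Gaussian covariates and a bounded signal, we show that neither a known covariance nor a small $\rho$ is needed when the oracle loss is bounded away from zero.

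The lower bound has two ingredients. One is a censoring mechanism that encodes the tridiagonal worst case for Krylov methods (Nemirovsky 1992). The other shows that each subject is no more informative than a bounded number of random parity checks on the signs of the coefficients. It is inspired by the information percolation method of Polyanskiy and Wu (2020), and uses the $\chi^2$ description of less noisy channels due to Makur and Polyanskiy (2018).

Section 2 sets out the model and the forecasting problem. Section 3 constructs an estimator of the retained coefficients. Section 4 gives the weights, the lower bound and the minimax ratio. Section 5 illustrates the results and Section 6 concludes. The proofs are in the Appendix.

\section{Models and Methods}

Let $Y$ and $C$ be the logarithms of the survival and censoring times, and let $X\in\R^p$ have mean zero and covariance $\Sigma$. We observe $n$ independent copies of $(Y^*,\delta,X)$, where $Y^*=Y\wedge C$ and $\delta=I(Y\le C)$. We assume
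\begin{equation}\label{model}
Y=X^\T\beta+\epsilon,\qquad \epsilon\text{ independent of }(X,C),
\end{equation}
where $\epsilon$ has unknown distribution function $F$ and density $f$. The law of $C\in[-\infty,\infty]$ given $X$ is unknown. Responses missing at random are the case $C\in\{-\infty,\infty\}$.

The constant $E\epsilon$ need not be identifiable under censoring, so the target is the centered conditional mean $X^\T\beta$. The loss of the forecast $X^\T b$ is
\[
L(b)=(b-\beta)^\T\Sigma(b-\beta).
\]

\noindent{\it Step 1: Candidate models.} A set $\cD$ of $q\ge1$ predictors is retained. It is fixed, or chosen from an independent sample on which we condition. Write $\R^\cD$ for the vectors supported on $\cD$, and $v_\cD$ for $v$ with its other coordinates set to zero. The candidates $\hat b_1,\dots,\hat b_K\in\R^\cD$ are arbitrary functions of the data, and $K$ is unrestricted. The discarded signal is
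\[
\rho^2=\min_{b\in\R^\cD}L(b).
\]
By local misspecification we mean $\rho\to0$. Yan et al.\ (2021) treat $\rho=0$.

\noindent{\it Step 2: Weights.} The weights range over a nonempty compact convex set $\cV\subset\R^K$, such as $[0,1]^K$ or the simplex. Put $\hat b(\omega)=\sum_k\omega_k\hat b_k$ and $L(\omega)=L\{\hat b(\omega)\}$. The oracle loss is
\[
\xi_n=\min_{\omega\in\cV}L(\omega)\ge\rho^2.
\]
It need not vanish when $\rho$ does. The aim is to make $L(\hat\omega)/\xi_n$ small.

The model may change with $n$. Our upper bounds hold along every sequence of models that satisfy the stated conditions with the same constants, so they are uniform.

\section{Chebyshev--Gehan Filter}

In this section $\Sigma$ is known. A block triangular change of covariates preserves the span of the retained predictors and makes $\Sigma=I$. Then $\rho=\|\beta-\beta_\cD\|$, and the task is to estimate $\beta_\cD$.

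\subsection{Estimation method}

For a pair of subjects, labeled 1 and 2, put $D=X_1-X_2$ and $e_i=Y_i^*-X_i^\T b$. Define
\begin{align*}
\mathsf g(b)&=\delta_2(e_1-e_2)_++\delta_1(e_2-e_1)_+,\\
g(b,s,t)&=\delta_2I\{e_2\le(e_1+s)\wedge t\}-\delta_1I\{e_1+s\le e_2\wedge t\},
\end{align*}
where a term with factor $\delta_i=0$ is zero. The function $\mathsf g$ is the convex Gehan loss (Fygenson and Ritov 1994). The score $g(b,0,t)$ uses only failures with residual at most $t$, and the shift $s$ is used to estimate its slope.

Fix an order $\ell\ge1$, a small $\kappa>0$ and a number of rounds $k_0$. Set $s=\kappa^3$ and
\[
\lambda_j=\frac{1+\alpha}2+\frac{1-\alpha}2\cos\frac{(2j-1)\pi}{2\ell},\qquad j=1,\dots,\ell.
\]
Divide the subjects into disjoint pairs, and the pairs into $2+k_0\ell$ batches of equal size, discarding any remainder. Write $\ave$ for an average over the pairs of the current batch.

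\begin{enumerate}
\item[(a)] On the first batch, let $b_0$ minimize $\ave\mathsf g(b)$ over $\R^\cD$.
\item[(b)] On the second batch, compute the residuals at $b_0$. Let $\hat H(t)$ be the fraction of subjects with $\delta=1$ and $e\le t$, and $\hat N(t)$ the fraction with $e\ge t$. With $\hat\Omega(t)=s^{-1}\ave g(b_0,s,t)$, put
\[
\hat t=\inf\{t:\hat H(t)\ge\kappa\},\qquad \hat a=\int_{(-\infty,\hat t\,]}\frac{d\hat\Omega}{\hat N}.
\]
\item[(c)] For $k=1,\dots,k_0$, start from $z_0=0\in\R^p$. For $j=1,\dots,\ell$, use a new batch to compute
\begin{equation}\label{iter}
z_j=z_{j-1}+\frac1{2\hat a\lambda_j}\ave\Big[D\Big\{g(b_{k-1},0,\hat t)-\frac{g(b_{k-1},s,\hat t)}{s}D^\T z_{j-1}\Big\}\Big].
\end{equation}
Then set $b_k=b_{k-1}+(z_\ell)_\cD$.
\end{enumerate}
The estimator is $\hat\beta=b_{k_0}$, or $0$ if $\hat t=\infty$ or $\hat a\le0$. Step (c) takes $O(np)$ operations.

Recursion (\ref{iter}) is the Chebyshev iteration (Young 1953) for the linearized score in \emph{all} $p$ coordinates. When $p\gg n$, its iterates can have a huge norm. Their mean nevertheless moves toward $\beta-b_{k-1}$, and only $q$ coordinates of their noise are kept.

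\subsection{Theoretical property}

Let $M\ge2$ and $0<\alpha<1$ be constants.
\begin{itemize}
\item[(C1)] $\Sigma=I$, and $E(u^\T X)^4\le M$ for all unit vectors $u$.
\item[(C2)] The density $f$ is unimodal and $M$-Lipschitz, and $E|\epsilon|\le M$.
\item[(C3)] With $t_0=F^{-1}(1/M)$, for all $a\in\R$ and $u\in\R^p$,
\[
E\{(a+u^\T X)^2I(C\ge X^\T\beta+t_0)\}\ge\alpha E(a+u^\T X)^2.
\]
\end{itemize}
Condition (C2) covers normal, logistic and extreme value errors. Condition (C3) holds if, given $X$, each subject has probability at least $\alpha$ of being followed to the $1/M$ quantile of his or her survival distribution.

\begin{theorem}\label{th1}
Fix $\ell\ge1$ and $\tau>0$. Suppose that (C1)--(C3) hold, $\rho\to0$, and
\[
\Delta_n=\frac qn\Big(1+\frac pn\Big)^{\ell-1}\to0.
\]
There are $\kappa$ and $k_0$, depending only on $M,\alpha,\ell,\tau$, such that
\[
\|\hat\beta-\beta_\cD\|^2\le(R_\ell-1+\tau)\rho^2+O_p(\Delta_n).
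\]
\end{theorem}

The first term is the bias caused by the discarded predictors. Raising $\ell$ reduces it geometrically, and each increase multiplies the variance by $1+p/n$. For $\ell=1$ there is no restriction on $p$.

\section{Optimal Model Averaging Procedure}

\subsection{Weight selection}

We choose the weights by solving
\begin{equation}\label{weights}
\hat\omega\in\arg\min_{\omega\in\cV}\|\hat b(\omega)-\hat\beta\|^2.
\end{equation}

\begin{theorem}\label{th2}
Under the conditions of Theorem \ref{th1},
\[
L(\hat\omega)\le\xi_n+(R_\ell-1+\tau)\rho^2+O_p(\Delta_n)\le(R_\ell+\tau)\xi_n+O_p(\Delta_n).
\]
\end{theorem}

When $\rho=0$ and $\ell=1$, the excess loss is $O_p(q/n)$, however the candidates were fitted.

\subsection{Theoretical limits of model averaging}

The trade-off in Theorem \ref{th2} cannot be improved.

\begin{theorem}\label{th3}
Fix $\alpha\in(0,1)$, $\ell\ge1$ and $\tau,\varsigma>0$. There are constants $M$ and $B$ with the following property. Let $p\ge n^{1+\varsigma}$ and $0<\rho_n\le n^{-\varsigma}$. For large $n$ there is a finite family of models satisfying (C1)--(C3), with $\cD=\{1\}$, $0<\beta_1<1$ and $\rho=\rho_n$, such that every estimator $\hat b\in\R^p$ has
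\[
\max P\{L(\hat b)\ge(R_\ell-\tau)\rho_n^2\}\ge\frac12-B\Big\{n\rho_n^2\Big(\frac np\Big)^\ell\Big\}^{1/2}-o(1).
\]
The maximum is over the family, and the $o(1)$ does not depend on $\hat b$. In these models $X\in\{-1,1\}^p$, $C\in\{-2,\infty\}$, $P(C=\infty\mid X)\ge\alpha$, and $f(x)\propto\exp\{-1/(1-x^2)\}$ on $(-1,1)$.
\end{theorem}

The estimator may use all $p$ predictors and may know $f$. The bound therefore applies to penalized regression and to any other screening rule, as well as to every choice of weights. The oracle, in contrast, needs only the single candidate $(1,0,\dots,0)^\T$ and a weight in $[0,1]$ to reach the loss $\rho_n^2$.

To state the minimax result, fix $\alpha,\phi\in(0,1)$ and $\gamma>0$. Let $\mathcal P_n(M)$ consist of all models, sets $\cD$, candidates and sets $\cV$ that satisfy (C1)--(C3) and
\[
p\le Mn^\gamma,\qquad q\le(\log n)^M,\qquad M^{-1}n^{-\phi}\le\rho^2\le1/\log n.
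\]
Call $R$ \emph{attainable} if for every $M$ there is a rule for choosing weights with
\[
\sup_{\mathcal P_n(M)}P\{L(\hat\omega)>R\,\xi_n\}\to0.
\]
The minimax loss ratio $R^*$ is the infimum of the attainable constants.

\begin{theorem}\label{th4}
If $\gamma\le1$, then $R^*=1$. If $\gamma>1$, then
\[
R^*=R_\ell\qquad\text{with}\qquad\ell=\Big\lceil\frac{1-\phi}{\gamma-1}\Big\rceil,
\]
where $\lceil x\rceil$ is the least integer not below $x$. If the bound on $p$ is removed, then $R^*=R_1$.
\end{theorem}

The ratio jumps at each of the exponents $\gamma=1+(1-\phi)/\ell$, and the theorem includes these exponents. The proof also shows that, if the bound on $p$ is replaced by $p\le p_n$, then $R^*=1$ if and only if $p_n\le n^{1+o(1)}$.

\subsection{Unknown covariance and a large discarded signal}

In the range $p\le n^{1+o(1)}$, we can dispense with whitening and with $\rho\to0$.
\begin{itemize}
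\item[(C1$'$)] $\Sigma\succeq M^{-1}I$ is unknown, $\|\beta\|\le M$, and $E\exp\{(u^\T X)^2/M\}\le2$ for all unit vectors $u$.
\end{itemize}

\begin{theorem}\label{th5}
Suppose that (C1$'$), (C2) and (C3) hold, $p\le n^{1+o(1)}$, and $q\le n^{1-\varsigma}$ for some $\varsigma>0$. For every $\tau>0$ there is a rule for choosing weights, depending only on $M,\alpha,\tau$, such that
\[
P\{L(\hat\omega)\le(1+\tau)\xi_n+\tau\}\to1.
\]
\end{theorem}

Letting $\tau$ decrease slowly gives $L(\hat\omega)/\xi_n\to1$ in probability whenever $\xi_n$ is bounded away from zero.

\section{Illustrations}

Table 1 evaluates (\ref{Rl}). The cost of censoring is modest when most subjects are followed into the period of failures, and large when some covariate directions are rarely followed.

\begin{table}[ht]
\centering
\caption{The minimax loss ratio $R^*$ for $\phi=1/2$.}
\medskip
\begin{tabular}{|c|cccc|}\hline
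$\alpha$ & $\gamma\ge3/2$ & $5/4\le\gamma<3/2$ & $7/6\le\gamma<5/4$ & $9/8\le\gamma<7/6$\\ \hline
0.01 & 25.503 & 6.885 & 3.449 & 2.258\\
0.10 & 3.025 & 1.339 & 1.082 & 1.021\\
0.25 & 1.563 & 1.051 & 1.006 & 1.001\\
0.50 & 1.125 & 1.003 & 1.000 & 1.000\\ \hline
\end{tabular}
\end{table}

The cost is due to subjects lost before failures begin, and not to the overall censoring rate. To see this, assume (C1) and (C2). Suppose that $F$ is fixed with $F(t)>0$ for all $t$, and that $\sup_nP(C-X^\T\beta<t)\to0$ as $t\to-\infty$. By the Cauchy--Schwarz inequality,
\[
E\{(a+u^\T X)^2I(C-X^\T\beta<t)\}\le B\,P(C-X^\T\beta<t)^{1/2}E(a+u^\T X)^2
\]
for a constant $B$. Hence (C3) holds with any $\alpha<1$ once $M$ is enlarged. Theorem \ref{th2} with $\ell=1$ then gives a ratio arbitrarily close to one in \emph{every} dimension, provided that $\rho\to0$, $q=o(n)$ and $n\xi_n/q\to\infty$ in probability. Uncensored data satisfy (C3) for every $\alpha<1$, so the same conclusion holds for them.

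\section{Conclusions}

With complete responses, model averaging can treat discarded predictors as noise. Under covariate-dependent censoring they cause a bias, and the dimension determines how much of it can be removed. For known covariance and local misspecification, the best possible correction is that of $\ell$ Chebyshev steps, where $\ell$ is the number of steps whose variance remains negligible.

We have not determined the exact ratio for $\gamma>1$ when $\Sigma$ is unknown, $\rho$ does not vanish, or $q$ grows polynomially. Theorem \ref{th3} remains a lower bound for any class that contains our models. The procedures use many sample splits and take $M$ and $\alpha$ as given, and we have not studied their finite-sample performance.

\section*{References}
\begin{description}\small
\item Amortila, P., Jiang, N., and Szepesv\'ari, C. (2023), ``The Optimal Approximation Factors in Misspecified Off-Policy Value Function Estimation,'' {\sl International Conference on Machine Learning}.
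\item Ando, T., and Li, K. C. (2014), ``A Model-Averaging Approach for High-Dimensional Regression,'' {\sl Journal of the American Statistical Association}, 109, 254--265.
\item Bousquet, O., Kane, D., and Moran, S. (2019), ``The Optimal Approximation Factor in Density Estimation,'' {\sl Conference on Learning Theory}.
\item Celentano, M., and Wainwright, M. J. (2023), ``Challenges of the Inconsistency Regime: Novel Debiasing Methods for Missing Data Models,'' arXiv:2309.01362.
\item Chen, X., Liu, L., and Mukherjee, R. (2024), ``Method-of-Moments Inference for GLMs and Doubly Robust Functionals under Proportional Asymptotics,'' arXiv:2408.06103.
\item Fygenson, M., and Ritov, Y. (1994), ``Monotone Estimating Equations for Censored Data,'' {\sl The Annals of Statistics}, 22, 732--746.
\item Hansen, B. E. (2007), ``Least Squares Model Averaging,'' {\sl Econometrica}, 75, 1175--1189.
\item Hansen, B. E., and Racine, J. (2012), ``Jackknife Model Averaging,'' {\sl Journal of Econometrics}, 167, 38--46.
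\item He, B., Liu, Y., Wu, Y., Yin, G., and Zhao, X. (2020), ``Functional Martingale Residual Process for High-Dimensional Cox Regression with Model Averaging,'' {\sl Journal of Machine Learning Research}, 21.
\item Kong, W., and Valiant, G. (2018), ``Estimating Learnability in the Sublinear Data Regime,'' arXiv:1805.01626.
\item Ledoux, M., and Talagrand, M. (1991), {\sl Probability in Banach Spaces}, Springer.
\item Makur, A., and Polyanskiy, Y. (2018), ``Comparison of Channels: Criteria for Domination by a Symmetric Channel,'' {\sl IEEE Transactions on Information Theory}, 64, 5704--5725.
\item Nemirovsky, A. S. (1992), ``Information-Based Complexity of Linear Operator Equations,'' {\sl Journal of Complexity}, 8, 153--175.
\item Peng, J. (2026), ``Optimal Rates for Aggregation of Affine Estimators,'' arXiv:2609.07166.
\item Polyanskiy, Y., and Wu, Y. (2020), ``Application of the Information-Percolation Method to Reconstruction Problems on Graphs,'' {\sl Mathematical Statistics and Learning}, 2, 1--24.
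\item Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008), ``Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals,'' {\sl IMS Collections}, 2, 335--421.
\item Vershynin, R. (2018), {\sl High-Dimensional Probability}, Cambridge University Press.
\item Xie, J., Yan, X., and Tang, N. (2021), ``A Model-Averaging Method for High-Dimensional Regression with Missing Responses at Random,'' {\sl Statistica Sinica}, 31, 1005--1026.
\item Yan, X., Wang, H., Wang, W., Xie, J., Ren, Y., and Wang, X. (2021), ``Optimal Model Averaging Forecasting in High-Dimensional Survival Analysis,'' {\sl International Journal of Forecasting}, 37; arXiv:1612.08365.
\item Young, D. (1953), ``On Richardson's Method for Solving Linear Systems with Positive Definite Matrices,'' {\sl Journal of Mathematics and Physics}, 32, 243--255.
\end{description}

\appendix
\section*{Appendix}
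\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{A.1\quad The upper bounds}

Here $B$ and $c$ denote positive constants depending only on $M,\alpha,\ell$, and $B'$ may also depend on the tuning constants. Matrix norms are operator norms. Let $t^*$ be a mode of $f$, $\bar F=1-F$, $\zeta_i=C_i-X_i^\T\beta$ and $G(x)=P(\zeta_1\ge x)$. By (C3), $G\ge\alpha$ on $(-\infty,t_0]$. Put
\[
\psi(x)=f(x)\bar F(x)+2\int_{-\infty}^xf^2.
\]
By (C2), $f\le\sqrt M$, so $\psi$ is nonnegative, bounded and Lipschitz, with $\psi(-\infty)=0$. Since $\psi'=f'\bar F+f^2$, it is nondecreasing up to $t^*$. Define
\begin{gather*}
A_t=\tfrac12E\{\psi(\zeta_1\wedge\zeta_2\wedge t)DD^\T\},\qquad a_t=\int_{-\infty}^tG\,d\psi,\\
\Omega(t)=E\psi(\zeta_1\wedge\zeta_2\wedge t)=\int_{-\infty}^tG^2d\psi,\qquad \cG(b)=\tfrac12E\{\mathsf g(b)-\mathsf g(\beta)\}.
\end{gather*}

\begin{lemma}\label{lin}
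Assume (C1)--(C3). Let $v=\beta-b$, $\|v\|\le1$, $0<s\le1$ and $t\le\infty$.
\begin{itemize}
\item[(i)] $\|\frac12E\{g(b,0,t)D\}-A_tv\|\le B\|v\|^2$.
\item[(ii)] $\|\frac1{2s}E\{g(b,s,t)DD^\T\}-A_t\|+|\frac1sEg(b,s,t)-\Omega(t)|\le B(s+\|v\|/s)$.
\item[(iii)] If $t\le t_0\wedge t^*$, then $\alpha a_tI\preceq A_t\preceq a_tI$ and $a_t\ge\alpha\psi(t)$.
\item[(iv)] $c\|v\|^2\le\cG(b)\le B\|v\|^2$ for $\|v\|\le c$. This also holds with (C1$'$) in place of (C1).
\end{itemize}
\end{lemma}

\begin{proof}
Let $s\ge0$, $h_i=X_i^\T v$, $u=h_1-h_2+s$ and $m=\min(\zeta_1+u,\zeta_2,t-h_2)$. Given $(X_i,C_i)_{i=1,2}$, the mean of $g(b,s,t)$ is
\[
\int_{-\infty}^m\{f(x)\bar F(x-u)-f(x-u)\bar F(x)\}dx=\int_{-\infty}^mf(x)\{1-2F(x-u)\}dx-F(m-u)\bar F(m).
\]
For fixed $m$, this vanishes at $u=0$. Its derivative in $u$ is $3M$-Lipschitz and equals $\psi(m)$ at $u=0$. Also $|\psi(m)-\psi(\zeta_1\wedge\zeta_2\wedge t)|\le B(|u|+|h_2|)$. The conditional mean is therefore
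\[
(D^\T v+s)\,\psi(\zeta_1\wedge\zeta_2\wedge t)
\]
up to an error of at most $B(h_1^2+h_2^2+s^2)$. Multiply by $1$, $w^\T D$ or $(w^\T D)^2$ for a unit vector $w$. The fourth moment bound gives (i) and (ii).

Define $Q(x)$ by $w^\T Q(x)w=\min_aE\{(a+w^\T X_1)^2I(\zeta_1\ge x)\}$. Then
\[
\tfrac12E\{I(\zeta_1\wedge\zeta_2\ge x)DD^\T\}=G(x)Q(x),\qquad A_t=\int_{-\infty}^tGQ\,d\psi.
\]
By (C3), $\alpha\Sigma\preceq Q(x)\preceq\Sigma$ for $x\le t_0$. This gives (iii).

Next, $P(\epsilon\le t_0,|\epsilon|\le2M^2)\ge1/(2M)$, so $\int_{-\infty}^{t_0}f^2\ge c$ by the Cauchy--Schwarz inequality. Thus $\psi\ge c$ on $[t_0,\infty]$, and $A_\infty\succeq cG(t_0)Q(t_0)\succeq cI$. Ties involving a failure have probability zero, so $\nabla\cG(b)=-\frac12E\{g(b,0,\infty)D\}$. By (i), $\cG(b)=\frac12v^\T A_\infty v+O(\|v\|^3)$, which gives (iv). This argument uses only bounded fourth moments and a lower bound on $\Sigma$.
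\end{proof}

\begin{lemma}\label{pilot}
If (C1)--(C3) hold, $\rho\to0$ and $q/n\to0$, then $\|b_0-\beta\|\le B\rho+O_p(\sqrt{q/n})$.
\end{lemma}

\begin{proof}
Let $x=B_1\rho+\Lambda\sqrt{q/n}$ with $\Lambda$ fixed, and consider the sphere $\{b\in\R^\cD:\|b-\beta_\cD\|=x\}$. If $B_1$ is large, depending only on $M$ and $\alpha$, Lemma \ref{lin}(iv) gives $\cG(b)-\cG(\beta_\cD)\ge cx^2$ on this sphere for large $n$.

The difference $\mathsf g(b)-\mathsf g(\beta_\cD)$ is a 1-Lipschitz function of $D^\T(b-\beta_\cD)$ that vanishes at zero. By symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12), the expected supremum over the sphere of its absolute centered average is at most $4xE\|\ave\sigma D_\cD\|\le B'x\sqrt{q/n}$, where the $\sigma$ are independent random signs. Hence, with probability at least $1-B'/\Lambda$, $\ave\mathsf g(b)>\ave\mathsf g(\beta_\cD)$ on the whole sphere. By convexity, $b_0$ then lies inside it.
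\end{proof}

\begin{lemma}\label{scale}
Under the conditions of Lemma \ref{pilot}, if $\kappa\le c$, then with probability tending to one,
\[
\hat t\le t_0\wedge t^*,\qquad a_{\hat t}\ge c\kappa^2,\qquad|\hat a/a_{\hat t}-1|\le B\kappa.
\]
\end{lemma}

\begin{proof}
Condition on $b_0$, and note that $v=\beta-b_0$ has norm $o_p(1)$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\hat H$, $\hat N$ and $\hat\Omega$ are uniformly within $o_p(1)$ of their conditional means.

We have $E\hat H(t)=\int_{-\infty}^tG\,dF+O(\|v\|)$. The integral lies between $\alpha F(t)$ and $F(t)$ for $t\le t_0$. So with probability tending to one,
\[
\kappa/2\le F(\hat t)\le2\kappa/\alpha.
\]
Since $P(|\epsilon|\le2M)\ge1/2$, we have $f(t^*)\ge1/(8M)$. The Lipschitz condition then gives $F(t^*)\ge1/(128M^3)$. For small $\kappa$ it follows that $\hat t<t^*$ and $t_0-\hat t\ge c$. Moreover $P(\epsilon\le\hat t,|\epsilon|\le4M/\kappa)\ge\kappa/4$. Thus $f(\hat t)\ge\kappa^2/(32M)$, and $a_{\hat t}\ge c\kappa^2$ by Lemma \ref{lin}(iii).

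Let $N_0=G\bar F$. The mean of $\hat N(t)$ is $P(\epsilon_1\wedge\zeta_1+X_1^\T v\ge t)$, so $\int|E\hat N-N_0|\,dt\le\|v\|$. Also $\hat N(\hat t)\ge N_0(t_0)-o_p(1)$, which exceeds $\alpha/3$ with probability tending to one. With integrals over $(-\infty,\hat t\,]$,
\[
\hat a-a_{\hat t}=\int\frac{d(\hat\Omega-\Omega)}{\hat N}+\int\Big(\frac1{\hat N}-\frac1{N_0}\Big)d\Omega+\int\Big(\frac1{\bar F}-1\Big)G\,d\psi.
\]
As $1/\hat N$ is monotone, integration by parts and Lemma \ref{lin}(ii) bound the first term by $B\sup|\hat\Omega-\Omega|\le B\kappa^3+o_p(1)$. The second is $o_p(1)$ because $\psi$ is bounded and Lipschitz. The third is at most $B\kappa a_{\hat t}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
Consider round $k$, and condition on all earlier batches. Put $b=b_{k-1}$ and $v=\beta-b$. Suppose that the conclusions of Lemma \ref{scale} hold and that $\|v\|\le\kappa^6$. Set
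\[
A=\frac{A_{\hat t}}{a_{\hat t}},\qquad\bar y=\frac{E\{g(b,0,\hat t)D\}}{2\hat a},\qquad\bar A=\frac{E\{g(b,s,\hat t)DD^\T\}}{2\hat as}.
\]
By Lemmas \ref{lin} and \ref{scale}, the spectrum of $A$ lies in $[\alpha,1]$, $\|\bar y-Av\|\le B\kappa\|v\|$, and $\|\bar A-A\|\le B\kappa$.

The batches are independent, so $\bar z_j=Ez_j$ satisfies $\bar z_j=\bar z_{j-1}+(\bar y-\bar A\bar z_{j-1})/\lambda_j$. With $(Av,A)$ in place of $(\bar y,\bar A)$, this recursion would give $v-\bar z_\ell=\prod_j(I-A/\lambda_j)v$. Now
\[
\prod_{j=1}^\ell(1-x/\lambda_j)=\eta_\ell\,\mathsf T_\ell\Big(\frac{1+\alpha-2x}{1-\alpha}\Big)
\]
has modulus at most $\eta_\ell$ on $[\alpha,1]$. Therefore
\begin{equation}\label{bias}
\|v-\bar z_\ell\|\le\eta\|v\|,\qquad\eta=\eta_\ell+B\kappa,
\end{equation}
and $\eta<1$ for small $\kappa$.

Next, $z_j-\bar z_j$ equals $(I-\bar A/\lambda_j)(z_{j-1}-\bar z_{j-1})$ plus a term that is centered given $z_{j-1}$. Since $|g|\le1$, (C1) bounds the conditional covariance of this term by $B'n^{-1}(1+\|z_{j-1}\|^2)I$. Using $E\|z_j\|^2=\|\bar z_j\|^2+\operatorname{tr}\cov(z_j)$, we obtain by induction
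\begin{equation}\label{variance}
\cov(z_j)\preceq B'n^{-1}(1+p/n)^{j-1}I.
\end{equation}
In particular $E\|(z_\ell-\bar z_\ell)_\cD\|^2\le B'\Delta_n$.

Let $x_k=\|b_k-\beta_\cD\|$. We have $\beta_\cD-b_k=(v-z_\ell)_\cD$ and $\|v\|^2=\rho^2+x_{k-1}^2$. So (\ref{bias}) and (\ref{variance}) give
\[
x_k\le\eta(\rho^2+x_{k-1}^2)^{1/2}+O_p(\Delta_n^{1/2}).
\]
By Lemma \ref{pilot} and induction, each $x_k$ is $o_p(1)$. Thus the suppositions above hold in all $k_0$ rounds with probability tending to one. The map $x\mapsto\eta(\rho^2+x^2)^{1/2}$ is increasing and $\eta$-Lipschitz on $[0,\infty)$, with fixed point $\rho\eta/(1-\eta^2)^{1/2}$. Hence
\[
x_{k_0}\le\{\eta(1-\eta^2)^{-1/2}+B\eta^{k_0}\}\rho+O_p(\Delta_n^{1/2}).
\]
Since $\eta_\ell^2/(1-\eta_\ell^2)=R_\ell-1$, it remains to take $\kappa$ small and $k_0$ large, and to square.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
Let $\hat b=\hat b(\hat\omega)$, and let $b=\hat b(\omega)$ for any $\omega\in\cV$. By (\ref{weights}) and convexity, $\langle\hat b-\hat\beta,\hat b-b\rangle\le0$. Therefore
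\begin{align*}
L(\hat b)-L(b)&=2\langle\hat b-\beta_\cD,\hat b-b\rangle-\|\hat b-b\|^2\\
&\le2\langle\hat\beta-\beta_\cD,\hat b-b\rangle-\|\hat b-b\|^2\le\|\hat\beta-\beta_\cD\|^2.
\end{align*}
Apply Theorem \ref{th1} and $\rho^2\le\xi_n$.
\end{proof}

\subsection*{A.2\quad The lower bound}

Constants may now depend on $\alpha,\ell,\tau,\varsigma$, but not on $n$, $p$ or $\rho_n$. Let $d=\lfloor(p-1)/\ell\rfloor$. Let $\cI_1,\dots,\cI_\ell$ be disjoint subsets of $\{2,\dots,p\}$ of size $d$, called blocks, with union $\cI$. For $w\in\{-1,1\}^\cI$ put
\[
Z_0=1,\qquad Z_j(w)=d^{-1/2}\sum_{a\in\cI_j}w_a,\qquad Z=(Z_1,\dots,Z_\ell),\qquad\bar Z=(Z_0,\dots,Z_\ell)^\T.
\]
Write $\U$ for the uniform law of $w$, $w_S=\prod_{a\in S}w_a$, and $Z^\iota=\prod_{j=1}^\ell Z_j^{\iota_j}$ for a multi-index $\iota$.

The first lemma supplies the covariate densities of the uncensored and censored subjects. It has the property that, if any one block is ignored, their low-order moments do not reveal the sign of the response.

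\begin{lemma}\label{design}
There are unit vectors $\theta=(\theta_0,\dots,\theta_\ell)^\T$, with $\theta_0$ arbitrarily close to $\eta_\ell$, for which the following holds with $V=\theta^\T\bar Z$. For every even $N\ge2$ and all large $d$ there are smooth functions $\Gamma_0,\Gamma_1$ of $Z\in\R^\ell$, bounded above and away from zero and with bounded derivatives of each order, all uniformly in $d$, such that:
\begin{itemize}
\item[(i)] $\Gamma_1\ge\alpha(\Gamma_0+\Gamma_1)$ and $E_\U\{(\Gamma_0+\Gamma_1)\bar Z\bar Z^\T\}=I$.
\item[(ii)] Suppose that $k+|\iota|\le N$ and, for some $1\le j\le\ell$, that $\iota_j=0$ and $k+\iota_{j+1}+\dots+\iota_\ell$ is odd. Then $E_\U(\Gamma_1V^kZ^\iota)=0$. If $k=0$, then also $E_\U(\Gamma_0Z^\iota)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
{\it Step 1: a tridiagonal matrix.} Take $\alpha<\lambda_-<\lambda_+<1$, and let
\[
\mathsf T(x)=\mathsf T_\ell\Big(\frac{\lambda_++\lambda_--2x}{\lambda_+-\lambda_-}\Big),\qquad\eta=1/\mathsf T(0).
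\]
Then $\eta\to\eta_\ell$ as $(\lambda_-,\lambda_+)\to(\alpha,1)$. Let $\mu_0<\dots<\mu_\ell$ be the points of $[\lambda_-,\lambda_+]$ with $\mathsf T(\mu_k)=(-1)^k$. The Lagrange weights $l_k=\prod_{i\ne k}\mu_i/(\mu_i-\mu_k)$ have sign $(-1)^k$, and $\sum_kl_kP(\mu_k)=P(0)$ for polynomials $P$ of degree at most $\ell$. Taking $P=\mathsf T$ gives $\sum_k|l_k|=1/\eta$.

Let $J=\operatorname{diag}(\mu_k)$. The vectors $u=(\sqrt{\eta|l_k|})_k$ and $\theta=((-1)^k\sqrt{\eta|l_k|})_k$ have unit length. They satisfy $u^\T\theta=\eta$ and $u^\T J^i\theta=0$ for $1\le i\le\ell$. Express $J$ and $\theta$ in the basis obtained by Gram--Schmidt orthonormalization of $u,Ju,\dots,J^\ell u$. In this basis $J$ is tridiagonal, $\alpha I\prec J\prec I$, $\theta_0=\eta$, and $J\theta$ is a multiple of the last basis vector.

Write $J=\mathsf L\mathsf L^\T$ with $\mathsf L$ lower bidiagonal, and put $\bar U=(U_0,\dots,U_\ell)^\T=\mathsf L^{-1}\bar Z$. Then $U_0$ is a nonzero constant, and $U=(U_1,\dots,U_\ell)$ is a system of affine coordinates on $\R^\ell$. Each $Z_i$, $i\ge1$, is a combination of $U_{i-1}$ and $U_i$. Also $V$ is a multiple of $U_\ell$, because $\mathsf L^\T\theta=\mathsf L^{-1}J\theta$.

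{\it Step 2: moments.} Let $\mathcal N$ be standard normal in $\R^\ell$. Define linear functionals on polynomials in $Z$ of degree at most $N$ by
\begin{gather*}
\Lambda_0(\bar Z\bar Z^\T)=I-J,\qquad\Lambda_1(\bar Z\bar Z^\T)=J,\\
\Lambda_0(Z^\iota)=t_{|\iota|}E\mathcal N^\iota,\qquad\Lambda_1(U^\iota)=t'_{|\iota|}E\mathcal N^\iota\qquad(|\iota|\ge3),
\end{gather*}
with constants $t_i,t_i'$ to be chosen.

These functionals have the vanishing properties in (ii). Since $\Lambda_1(\bar U\bar U^\T)=I$, the functional $\Lambda_1$ is invariant under sign changes of $U_1,\dots,U_\ell$. Changing the signs of $U_j,\dots,U_\ell$ fixes $Z_i$ for $i<j$, and negates $V$ and $Z_i$ for $i>j$. Hence $\Lambda_1(V^kZ^\iota)=0$ in the situation of (ii). When $k=0$, some $\iota_i$ is odd, so $\Lambda_0(Z^\iota)=0$ if $|\iota|\ge3$. If $|\iota|\le2$, then $Z^\iota=Z_hZ_i$ with $0\le h<j<i$, and $(I-J)_{hi}=0$.

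Call a functional \emph{positive} if it is strictly positive on every nonzero nonnegative polynomial. We choose the constants so that $\Lambda_0$ and $\Lambda'=\Lambda_1-\alpha(1-\alpha)^{-1}\Lambda_0$ are positive. In degree two they are, because $I-J$ and $(J-\alpha I)/(1-\alpha)$ are positive definite.

Suppose that $\Lambda$ is defined up to degree $2i$ and positive up to degree $2i-2$. Let $\Theta(P)$ be the standard normal mean of the homogeneous part of $P$ of degree $2i$, in any fixed affine coordinates. Then $\Theta(P)\ge0$ for $P\ge0$. We claim that $\Lambda+t\Theta$ is positive for large $t$. If not, compactness gives a polynomial $P\ge0$ of norm one with $\Theta(P)=0$ and $\Lambda(P)\le0$. Its part of degree $2i$ vanishes. Being nonnegative, it has degree at most $2i-2$, which is a contradiction. We may therefore choose $t_4,t_6,\dots,t_N$ in turn, and then $t_4',t_6',\dots,t_N'$.

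{\it Step 3: densities.} The positive functionals form an open set. The functionals $P\mapsto E\{\chi(\mathcal N)P(\mathcal N)\}$, with $0\le\chi\in C_c^\infty$, form a convex cone. By the bipolar theorem, its closure contains all positive functionals. A convex set in finite dimensions contains the interior of its closure, so the cone itself contains them. Thus each positive $\Lambda$ can be written $\Lambda(P)=E[\{c+\chi(\mathcal N)\}P(\mathcal N)]$ for some small $c>0$.

By the central limit theorem and convergence of moments, $E_\U[\{c+\chi(Z)\}P(Z)]\to\Lambda(P)$ as $d\to\infty$. Fix a nonzero $0\le\chi_0\in C_c^\infty$. The matrix $\{E_\U(\chi_0Z^\iota Z^{\iota'})\}_{|\iota|,|\iota'|\le N}$ has a positive definite limit. So there are polynomials $P_d\to0$ of degree at most $N$ such that $c+\chi+\chi_0P_d$ represents $\Lambda$ exactly under $\U$. This function is at least $c/2$ for large $d$. Let $\Gamma_0$ and $\Gamma'$ represent $\Lambda_0$ and $\Lambda'$ in this way, and put $\Gamma_1=\Gamma'+\alpha(1-\alpha)^{-1}\Gamma_0$.
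\end{proof}

Adjoin an index $*$ to $\cI$, and let $\sigma$ be uniform on $\{-1,1\}^{\cI\cup\{*\}}$. We add subsets of $\cI\cup\{*\}$ modulo two, and write $\mathsf I$ for mutual information.

\begin{lemma}\label{compare}
Given $\sigma$, let $O_1,\dots,O_n$ be independent with density $\Pi_\sigma=\sum_S\sigma_S\Pi_S$ with respect to a probability measure $\Q$. Suppose that $c_1\le\Pi_\sigma\le B_1$ with $c_1>0$, and that the $\Pi_S$ are orthogonal in $L^2(\Q)$. Let $\nu$ be the probability distribution with $\nu(S)\propto\|\Pi_S\|^2$, and let $n_1=\lceil B_1/c_1\rceil$. Then
\[
\mathsf I(\sigma_*;O_1,\dots,O_n)\le P\big(\{*\}\text{ is in the span of }n_1n\text{ independent draws from }\nu\big)\log2.
\]
\end{lemma}

\begin{proof}
Let $O'$ consist of $n_1$ parity checks $(S_i,\sigma_{S_i})$, with the $S_i$ drawn independently from $\nu$. For priors $\pi_0,\pi_1$ on $\sigma$, let $P_0,P_1$ be the resulting laws of $O_1$, and $P_0',P_1'$ those of $O'$. We first show that
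\begin{equation}\label{chi}
\chi^2(P_1\|P_0)\le\chi^2(P_1'\|P_0').
\end{equation}
Let $h$ be $dP_1/dP_0$ minus its $\Q$-mean. With inner products in $L^2(\Q)$, put
\[
h'(O')=\frac1{n_1}\sum_{i=1}^{n_1}\sigma_{S_i}\frac{\langle h,\Pi_{S_i}\rangle}{\nu(S_i)}.
\]
Then $E(h'\mid\sigma)=\langle h,\Pi_\sigma\rangle=E(h\mid\sigma)$. Since $\sum_S\|\Pi_S\|^2=\|\Pi_\sigma\|^2\le B_1$, Bessel's inequality gives
\[
\var(h'\mid\sigma)\le\frac{B_1}{n_1}\sum_{S:\Pi_S\ne0}\frac{\langle h,\Pi_S\rangle^2}{\|\Pi_S\|^2}\le c_1\|h\|^2\le\var(h\mid\sigma).
\]
The last step uses $\Pi_\sigma\ge c_1$. Thus $h'$ has the same mean as $h$ under each prior, and no larger variance. Let $x=\chi^2(P_1\|P_0)=E_1h-E_0h=\var_0h$. By the Cauchy--Schwarz inequality,
\[
x^2=(E_1h'-E_0h')^2\le\chi^2(P_1'\|P_0')\var_0h'\le\chi^2(P_1'\|P_0')\,x.
\]
This proves (\ref{chi}).

Differentiation in $t$ verifies the identity
\[
{\rm KL}(P_1\|P_0)=\int_0^1\chi^2\{P_1\|(1-t)P_1+tP_0\}\,\frac{dt}t.
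\]
Since (\ref{chi}) holds for all pairs of priors, it extends to Kullback--Leibler divergences. Let $\mathcal R$ be any variable independent of $(O_1,O')$ given $\sigma$. Take $\pi_1$ and $\pi_0$ to be the laws of $\sigma$ given $(\sigma_*,\mathcal R)$ and given $\mathcal R$, and average. This yields $\mathsf I(\sigma_*;O_1\mid\mathcal R)\le\mathsf I(\sigma_*;O'\mid\mathcal R)$.

By the chain rule, we may replace the $O_i$ one at a time by independent copies of $O'$ without reducing the information. The resulting parity checks determine $\sigma_*$ if $\{*\}$ is in the span of their sets, and are independent of $\sigma_*$ otherwise.
\end{proof}

Call $S$ \emph{irregular} if, for some $j$, it misses $\cI_j$ and meets $\cI_{j+1}\cup\dots\cup\cI_\ell\cup\{*\}$ in an odd number of points.

\begin{lemma}\label{span}
Let $p\ge n^{1+\varsigma}$, and fix an integer $k_1>1/\varsigma$. Suppose that
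\begin{itemize}
\item[(a)] $\nu$ is invariant under permutations within blocks;
\item[(b)] each moment of $|S|$ under $\nu$ is bounded uniformly in $n$;
\item[(c)] $\nu(*\in S)\le Br^2$;
\item[(d)] the irregular sets with $|S\cap\cI|\le k_1$ have total mass $o(1/n)$.
\end{itemize}
Then, for fixed $n_1$, the probability that $\{*\}$ is in the span of $n_1n$ independent draws is at most $Bnr^2(n/p)^\ell+o(1)$.
\end{lemma}

\begin{proof}
Join two draws if they share a point of $\cI$. Given the numbers of points of each draw in each block, a specified tree on $k_1+1$ draws is present with probability at most $\prod(|S_i||S_j|/d)$, the product being over its edges. This follows from (a) by removing leaves. By (b), a connected family of $k_1+1$ draws exists with probability at most $Bn^{k_1+1}d^{-k_1}=o(1)$. Similarly, some two draws share two points of $\cI$ with probability at most $Bn^2/d^2=o(1)$. By (d), a small irregular set is drawn with probability $o(1)$. We exclude these three events.

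Consider a minimal family of draws with sum $\{*\}$. Each of its connected components sums to $\emptyset$ or $\{*\}$, so it is connected. It therefore has $t\le k_1$ members. Every point of $\cI$ in one member lies in another, and two members share at most one such point. So each member has fewer than $k_1$ points in $\cI$, and none is irregular.

The family must meet every block. If all members missed $\cI_j$, each would meet $\cI_{j+1}\cup\dots\cup\cI_\ell\cup\{*\}$ evenly. So would their sum, which is $\{*\}$.

Thus the family covers $u\ge\ell$ points of $\cI$. Let $i$ be the number of incidences between these points and the members. Each point is covered at least twice, so $i\ge2u$. Connectedness gives $i\ge t+u-1$. Hence
\[
i-u\ge\max(\ell,t-1).
\]
For $A\subset\cI$ with $|A|\le k_1$, (a) and (c) give $\nu(A)\le Bd^{-|A|}$ and $\nu(A\cup\{*\})\le B\min(r^2,1)d^{-|A|}$. At least one member contains $*$. The expected number of families with a given incidence pattern is therefore at most
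\[
Bn^td^u\,r^2d^{-i}\le Bnr^2(n/d)^{i-u}\le Bnr^2(n/d)^\ell.
\]
The number of patterns is bounded.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}]
{\it Step 1: the models.} Fix an integer $k_1>1/\varsigma$. Apply Lemma \ref{design} with $N=2k_1$ and $(1-\theta_0^2)^{-1}>R_\ell-\tau/2$. Put $r=\rho_n(1-\theta_0^2)^{-1/2}$. The models are indexed by $\sigma$. Below, $Z$, $V$, $\Gamma_0$ and $\Gamma_1$ are evaluated at $w=(\sigma_aW_a)_{a\in\cI}$.

Let $W$ have density $\Gamma_0+\Gamma_1$ with respect to $\U$. Let $x_1$ be an independent random sign, and put $x_a=x_1W_a$ for $a\in\cI$. Any remaining covariates are independent random signs. Given $X$, let $C=\infty$ with probability $\Gamma_1/(\Gamma_0+\Gamma_1)\ge\alpha$, and $C=-2$ otherwise. Take
\[
\beta_1=\tfrac12+\sigma_*r\theta_0,\qquad\beta_a=\sigma_*\sigma_ar\theta_j/\sqrt d\quad(a\in\cI_j),
\]
with all other coefficients zero. Then $X^\T\beta=x_1(\frac12+\sigma_*rV)$ and $\|\beta-\beta_\cD\|=\rho_n$.

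The $\sigma_aW_a$ are exchangeable within blocks. Lemma \ref{design}(i) therefore shows that they are centered and uncorrelated, so $EX=0$ and $\Sigma=I$. The law of $X$ has a bounded density with respect to the uniform law, so its fourth moments are bounded in every direction. Thus (C1)--(C3) hold for a constant $M$.

{\it Step 2: a bounded likelihood.} Call a quantity negligible if it is $O(n^{-k})$ for every $k$. By Hoeffding's inequality, $P(|V|>\log n)$ is negligible. Outside this event $Y>-2$ for large $n$, so we may take $\delta=I(C=\infty)$. If $\delta=1$, put $y=x_1Y-\frac12=\sigma_*rV+x_1\epsilon$. If $\delta=0$, let $y$ be an independent draw from $f$. As $f$ is symmetric, a subject's data are a fixed function of $O=(W,\delta,y)$ and independent random signs. Let $\Q$ be the law under which $W\sim\U$, $\delta$ is a fair coin and $y\sim f$, independently.

The functions $s_k=(-1)^kf^{(k)}/(k!f)$ on $(-1,1)$ have parity $(-1)^k$ and all moments under $f$. They have mean zero for $k\ge1$. By Taylor's theorem,
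\[
\int\Big|f(y-u)-f(y)\sum_{k=0}^{k_1}u^ks_k(y)\Big|dy\le B|u|^{k_1+1}.
\]
Let $\tilde s_0=1$. For $k\ge1$, let $\tilde s_k$ be $s_k$ clipped at $\pm n^{\varsigma/2}$ and recentered. It has the same parity, and $s_k-\tilde s_k$ is negligible in $L^2(f)$. Let $\tilde V=\varphi(V/\log n)\log n$, where $\varphi\in C_c^\infty$ is the identity on $[-1,1]$. Define
\[
\Pi_\sigma(W,0,y)=2\Gamma_0,\qquad\Pi_\sigma(W,1,y)=2\Gamma_1\sum_{k=0}^{k_1}(\sigma_*r\tilde V)^k\tilde s_k(y).
\]
The terms with $k\ge1$ tend to zero uniformly, as do their derivatives of each order in $Z$. So $\Pi_\sigma$ is a $\Q$-density with $c\le\Pi_\sigma\le B$ and with bounded derivatives in $Z$. Its total variation distance from the law of $O$ is at most $Br^{k_1+1}$ plus a negligible term, and hence is $o(1/n)$. At a total cost of $o(1)$, we may assume that the observations have density $\Pi_\sigma$.

{\it Step 3: the Fourier weights.} Expanding in $\sigma$ gives $\Pi_S=W_{S\cap\cI}\,h_S(\delta,y)$. Here $h_S$ is odd in $y$ if $*\in S$, and even otherwise. So the $\Pi_S$ are orthogonal, and $\nu(S)\le\|\Pi_S\|^2$ because $\|\Pi_\sigma\|\ge1$. We check the conditions of Lemma \ref{span}. Condition (a) is clear.

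For (b), let $\partial_A$ be the iterated discrete derivative in $\sigma_a$, $a\in A\subset\cI$. Changing one $\sigma_a$ moves $Z$ by $2/\sqrt d$, so $|\partial_A\Pi_\sigma|\le B_kd^{-k/2}$ when $|A|=k$. Hence
\[
\sum_S\binom{|S\cap\cI|}{k}\|\Pi_S\|^2=\sum_{|A|=k}\|\partial_A\Pi_\sigma\|^2\le B_k^2\ell^k.
\]
For (c), the part of $\Pi_\sigma$ that is odd in $\sigma_*$ has norm at most $Br$, since $|\tilde V|\le B|V|$ and $\|\tilde s_k\|\le B$.

For (d), replace $\tilde V$ by $V$, which changes $\Pi_\sigma$ negligibly in $L^2(\Q)$. Then $h_S$ is a linear combination of the numbers $E_\U(\Gamma_1V^kw_{S\cap\cI})$ with $k\le k_1$ and $k\equiv I(*\in S)$ modulo two, together with $E_\U(\Gamma_0w_S)$ if $*\notin S$. In these means we may average $w_{S\cap\cI}$ over permutations within blocks. The average is a product over $i$ of Krawtchouk polynomials in $Z_i$, with the degree and parity of $|S\cap\cI_i|$. By Lemma \ref{design}(ii), all these numbers vanish if $S$ is irregular and $|S\cap\cI|\le k_1$. Parseval's identity now gives (d).

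{\it Step 4: the loss.} By Lemmas \ref{compare} and \ref{span} and Pinsker's inequality, any guess of $\sigma_*$ is wrong with probability at least
\begin{equation}\label{guess}
\tfrac12-B\{nr^2(n/p)^\ell\}^{1/2}-o(1).
\end{equation}
Let $b^\circ=(\frac12,0,\dots,0)^\T$, so that $\|\beta-b^\circ\|=r$. Write $\hat b-b^\circ$ as a nonnegative multiple of a unit vector $\hat u$. Then
\[
L(\hat b)\ge r^2-\Big(\sigma_*r\theta_0\hat u_1+\sum_{a\in\cI}\hat u_a\beta_a\Big)_+^2.
\]
The first term in parentheses is nonpositive with probability at least (\ref{guess}).

Fix $\tau'>0$. If the observations were drawn from $\Q$ independently of $\sigma$, Hoeffding's inequality would bound $P(\sum_a\hat u_a\beta_a>\tau'r)$ by $\exp(-\tau'^2d/2)$. Their actual density is at most $B^n$, and $n=o(d)$, so this probability is $o(1)$. Hence
\[
L(\hat b)\ge(1-\tau'^2)r^2\ge(R_\ell-\tau)\rho_n^2
\]
for small $\tau'$, with probability at least (\ref{guess}) minus $o(1)$. This probability is averaged over $\sigma$, and the maximum is at least the average.
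\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th4}]
Let $\gamma>1$. The stated $\ell$ satisfies
\[
(\ell-1)(\gamma-1)<1-\phi\le\ell(\gamma-1).
\]
By the first inequality, $\Delta_n=o(\rho^2)$ uniformly on $\mathcal P_n(M)$. Theorem \ref{th2} then gives $R^*\le R_\ell$.

For the converse, apply Theorem \ref{th3} with $\varsigma=\min(\gamma-1,\phi)/2$, $p=\lfloor n^\gamma\rfloor$ and $\rho_n^2=n^{-\phi}/M'$. Use the single candidate $(1,0,\dots,0)^\T$ and $\cV=[0,1]$, so that $\xi_n=\rho_n^2$. Conditions (C1)--(C3) weaken as $M$ grows, so these problems belong to $\mathcal P_n(M')$ for large $M'$. By the second inequality, $n\rho_n^2(n/p)^\ell\le2/M'$ for large $n$. The constant $B$ does not depend on $M'$. For large $M'$, the probability in Theorem \ref{th3} therefore eventually exceeds $1/4$. As $\tau$ is arbitrary, $R^*\ge R_\ell$.

If $p$ is unrestricted, both arguments apply with $\ell=1$. If $p\le p_n\le n^{1+o(1)}$, then $\Delta_n=o(\rho^2)$ for every $\ell$. Hence $1\le R^*\le\inf_\ell R_\ell=1$, which covers $\gamma\le1$. Finally, if $p_n\ge n^\gamma$ along a subsequence for some $\gamma>1$, the converse argument along that subsequence gives $R^*>1$.
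\end{proof}

\subsection*{A.3\quad Unknown covariance}

\begin{proof}[\bf Proof of Theorem \ref{th5}]
Constants are as in Section A.1. Fix a small $\tau'>0$. We first construct an estimator $z\in\R^p$ with
\begin{equation}\label{z}
\|Ez-\beta\|\le2\tau',\qquad\cov(z)\preceq n^{-1+o(1)}I.
\end{equation}

{\it Step 1: a polynomial recursion.} Let $\Xi$ have density proportional to $(\sin x/x)^4$. It has a finite mean, and its characteristic function vanishes outside $[-4,4]$. By Fourier inversion, $\Psi(x)=P(x+s\Xi>0)$ satisfies $\|\Psi^{(j)}\|_\infty\le B(4/s)^j$ for $s>0$. Replace $x_+$ by $E(x+s\Xi)_+$ in $\mathsf g$. The resulting function $\cG_s$ is convex and lies within $Bs$ of $\cG$. Its gradient is $(B/s)$-Lipschitz and equals $-E\{D\,h(D^\T b)\}$, where
\[
h(u)=\tfrac12\{\delta_2\Psi(Y_1^*-Y_2^*-u)-\delta_1\Psi(Y_2^*-Y_1^*+u)\}.
\]

Run gradient descent on $\cG_s$ from $b_0=0$ with step $\mu=s/B$. Each step decreases $\cG_s$ and satisfies
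\[
2\mu\{\cG_s(b_{k+1})-\cG_s(\beta)\}\le\|b_k-\beta\|^2-\|b_{k+1}-\beta\|^2.
\]
Summing gives $\cG(b_k)\le Bs+M^2/(2\mu k)$. Lemma \ref{lin}(iv) and convexity give $\cG(b)\ge c\min(\|b-\beta\|,c)^2$. So $\|b_{k_0}-\beta\|\le\tau'$ for some $s$ and $k_0$ depending only on $M,\alpha,\tau'$. These iterates have norm at most $B'$, because the gradient is bounded.

Replace $h(u)$ by its Taylor polynomial $\sum_{j=0}^mh_ju^j$ at zero. The $h_j$ are bounded functions of the observed pair. The gradient changes by at most
\[
B\{E(4|D^\T b|/s)^{2m+2}\}^{1/2}/(m+1)!.
\]
By (C1$'$), this tends to zero as $m\to\infty$, uniformly over the models and over bounded $b$. The exact gradient step is Lipschitz. So for a large constant $m$, the recursion
\[
b'_0=0,\qquad b'_{k+1}=b'_k+\mu E\Big\{D\sum_{j=0}^mh_j(D^\T b'_k)^j\Big\}
\]
remains bounded for $k\le k_0$, and $\|b'_{k_0}-\beta\|\le2\tau'$.

{\it Step 2: unbiased estimation.} Put $z_0=0$. From independent copies $z^{(0)},\dots,z^{(m)}$ of $z_k$, computed on disjoint batches, and from one new batch, form
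\[
z_{k+1}=z^{(0)}+\mu\ave\Big\{D\sum_{j=0}^mh_j\prod_{i=1}^jD^\T z^{(i)}\Big\}.
\]
The total number of batches is a constant, and $Ez_k=b_k'$ by independence.

Suppose that $\cov(z_k)\preceq n^{-1+o(1)}I$. Then $E\|z_k\|^2\le n^{o(1)}$, since $p\le n^{1+o(1)}$. Let $u$ be a unit vector. By H\"older's inequality, the variance of $u^\T z_{k+1}$ given the copies is at most $B'n^{-1}\prod_i(1+\|z^{(i)}\|^2)$, which has mean at most $n^{-1+o(1)}$. The conditional mean of $u^\T z_{k+1}$ is affine in each $z^{(i)}$, with a gradient of squared norm at most $B'\prod_{i'\ne i}(1+\|z^{(i')}\|^2)$. By the Efron--Stein inequality, its variance is also at most $n^{-1+o(1)}$. By induction, $z=z_{k_0}$ satisfies (\ref{z}).

{\it Step 3: the weights.} Let $\hat\Sigma$ be the sample second moment matrix of $X$ in one further batch. Choose $\hat\omega$ to minimize $\{\hat b(\omega)-z\}^\T\hat\Sigma\{\hat b(\omega)-z\}$. Let $\beta^*$ minimize $L$ over $\R^\cD$. Then $\|\beta^*\|\le B$ and $\{\Sigma(\beta-\beta^*)\}_\cD=0$. For $b\in\R^\cD$, the criterion equals a constant plus
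\begin{equation}\label{crit}
(b-\beta^*)^\T\hat\Sigma(b-\beta^*)-2(b-\beta^*)^\T w,\qquad w=\{(\hat\Sigma-\Sigma)(z-\beta^*)+\Sigma(z-\beta)\}_\cD.
\end{equation}
The first part of $w$ has mean squared norm at most $B'qn^{-1}E\|z-\beta^*\|^2=o(1)$. By (\ref{z}), the second has norm at most $B\tau'+o_p(1)$. For sub-Gaussian vectors, the $\cD\times\cD$ block of $\hat\Sigma-\Sigma$ has norm $O_p(\sqrt{q/n})$ when $q\le n$ (Vershynin 2018, Theorem 4.7.1).

Now $L(b)-\rho^2=(b-\beta^*)^\T\Sigma(b-\beta^*)$ on $\R^\cD$. So with probability tending to one, (\ref{crit}) differs from $L(b)-\rho^2$ by at most $B\tau'\{1+L(b)\}$ for all $b\in\R^\cD$. It follows that
\[
L(\hat\omega)\le\xi_n+B\tau'\{2+L(\hat\omega)+\xi_n\}.
\]
Taking $\tau'$ small completes the proof.
\end{proof}

\end{document}
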